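# A Gradient Inequality and the SQP Method for the Optimal Control of a Nonlinear Heat Equation with Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider boundary control of the one-dimensional heat equation with a nonlinear boundary condition and pointwise control bounds. The data are analytic, and the control cost $\lambda>0$ and the nonlinearity $b$ satisfy $\lambda|b''|<1$. We prove a Kurdyka–Łojasiewicz inequality at every stationary control whose switching function does not equal a bound at the initial time. No second order condition is needed, and the switching function may touch the bounds to any order at later times. As a consequence, a regularized SQP method converges uniformly to a single stationary control from any admissible starting point, unless the initial values of its switching functions approach the bounds.

**AMS subject classification.** 49M15, 49K20, 90C55, 32B20.

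**Keywords.** Sequential quadratic programming, optimal control, heat equation, nonlinear boundary condition, control constraints, Kurdyka–Łojasiewicz inequality.

## 1 Introduction

The convergence theory of SQP methods in optimal control rests on second order sufficient conditions. Following Alt [2], Tröltzsch [16] proved local quadratic convergence for the problem (P) below, assuming a coercive Hessian. Hoppe and Neitzel [9] treated quasilinear equations. Casas and Mateos [7] replaced coercivity by a no-gap condition together with strict complementarity. These results need a nondegenerate solution and a starting point close to it. In general, neither requirement can be checked in advance.

In finite dimensions, analytic data make both requirements unnecessary for convergence. The gradient inequality of Łojasiewicz [11], and its extension by Kurdyka [10], force bounded descent sequences to converge; see [1], [4]. Simon [14] proved such an inequality in function spaces. It has been extended to equality constraints [12] and to certain critical points of obstacle problems [8]. We know of no corresponding result for parabolic control problems with pointwise bounds. The difficulty is that new arcs can appear where the switching function touches a bound, and the cost is not analytic across this event.

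The aim of this paper is to prove a gradient inequality for the problem of [16].

(P) Minimize

$$J(u)=\frac12\int_0^T(\theta(t,1)-q(t))^2dt+\frac\lambda2\int_0^Tu(t)^2dt$$

subject to

$$\theta_t=\theta_{xx},\qquad \theta(0,x)=0,\qquad \theta_x(t,0)=0,\qquad \theta_x(t,1)=b(\theta(t,1))+u(t)$$

on $(0,T]\times(0,1)$, and to $u\in U^{ad}=\{u\in L_\infty(0,T):|u|\le1\}$.

As in [16], $\lambda>0$, and $b,b',b''$ are bounded and Lipschitz on $\mathbb R$. Let $\Theta$ be a compact interval containing all values $\theta(t,1)$ for $u\in U^{ad}$. We assume throughout:

**(A)** *$q$ is real analytic near $[0,T]$, $b$ is real analytic near $\Theta$, and $\lambda|b''|<1$ on $\Theta$.*

Let $y$ be the adjoint state at $x=1$. Let $\operatorname{res}(u)$ be the $L_2$-distance from $-J'(u)$ to the normal cone of $U^{ad}$ at $u$. A control is *stationary* if $\operatorname{res}(u)=0$. Our main result, Theorem 6.2, concerns any stationary control $u_o$ with

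$$|y_o(0)|\ne\lambda. \tag{1.1}$$

It states that there are $c>0$ and $N$ such that, for admissible $u$ near $u_o$ with $\Delta=|J(u)-J(u_o)|>0$,

$$\operatorname{res}(u)\ \ge\ c\,\Delta\,\log_1\tfrac1\Delta\,\cdots\,\log_N\tfrac1\Delta\,\bigl(\log_{N+1}\tfrac1\Delta\bigr)^2. \tag{1.2}$$

Here $\log_k$ is the $k$-fold iterated logarithm. Theorem 7.1 deduces that a regularized SQP method converges from every starting point, unless $|y_k(0)|\to\lambda$ along the iterates. Corollary 7.2 excludes this exception by a condition on the data.

We do not know whether (1.1) or the condition $\lambda|b''|<1$ can be removed. The latter makes the weight $1+yb''$ in the Hessian positive where $|y|\le\lambda$. It says nothing about its sign where $|y|>\lambda$. Inequality (1.2) gives convergence, but no useful rate.

The proof uses a feature of (P): control and observation act at the same point. The kernel of the Hessian is therefore logarithmic, and a new arc of mass $m$ contributes a positive term of size $m^2\log(1/m)$ to the cost. We show that analytic terms cannot cancel such contributions together with their derivatives.

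Several tools are borrowed. The reduction to finite dimensions is in the spirit of [14]. Analyticity is obtained by changes of time, as in the parameter trick of Angenent [3]. Lemma 3.1 adapts a kernel estimate of Sawyer [13]; for ordinary differential equations, results of this kind go back to Brunovský [6] and Sussmann [15]. We also use resolution of singularities [5].

**Notations:** $L_r=L_r(0,T)$ has the norm $\|\cdot\|_r$, and $(\cdot\,;\cdot)$ is the inner product of $L_2$. $\Pi$ is the projection onto $[-1,1]$. Generic positive constants are denoted by $c,C$. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$.

## 2 Integral equations and changes of time

By [16, Sections 2 and 3], $z=\theta(\cdot,1)$ and $y$ are the unique continuous solutions of

$$z=K(b(z)+u),\qquad y=K^*(b'(z)y+z-q). \tag{2.1}$$

Here $Kv(t)=\int_0^tk(t-t')v(t')\,dt'$, $K^*$ is the adjoint, and by Jacobi's formula

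$$k(t)=\sum_{l\in\mathbb Z}e^{-\pi^2l^2t}=k_0(t)\sum_{l\in\mathbb Z}e^{-l^2/t},\qquad k_0(t)=(\pi t)^{-1/2}. \tag{2.2}$$

Thus $k-k_0$ vanishes to infinite order at $0$ in the sector $|\arg t|\le\pi/3$. The operators $K,K^*$ are compact in every $L_r$. They map $L_r$ into $L_{r'}$ if $1/r'>1/r-1/2$, $L_\infty$ into $C^{1/2}$, and $C^{1/4}$ into $C^{3/4}_{loc}(0,T)$.

We have $J'(u)=y+\lambda u$ and

$$J''(u)[v,v]=\int_0^Ta\,z_v^2\,dt+\lambda\|v\|_2^2,\qquad a=1+y\,b''(z),\quad z_v=K(b'(z)z_v+v). \tag{2.3}$$

On $\{\|u\|_\infty\le2\}$, with the $L_2$-distance, the maps $u\mapsto z\in L_4$ and $u\mapsto y\in C[0,T]$ are Lipschitz. Since $\|z_v\|_4\lesssim\|v\|_2$, the Hessian $J''$ is bounded and Lipschitz there as a form on $L_2$.

In the next lemma, a point of $(0,T)$ is taken as the origin. A *term of order* $i/2$ is a function $|t|^{i/2}\log^l|t|$, $0\le l\le i$, on one side of $0$, extended by zero to the other side.

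**Lemma 2.1** *Let $v\in L_\infty$. The following statements hold near $0$, for $K$ and for $K^*$.*

*(i) If $v=O(|t|^\nu)$ with $\nu\in\{\frac14,\frac34,\frac54,\dots\}$, then $Kv$ is a polynomial plus $O(|t|^{\nu+1/2})$.*

*(ii) If $v$ is a polynomial, then $Kv$ is smooth. If $v$ is a term of order $i/2$, then $Kv$ is a smooth function plus a combination of terms of order $(i+1)/2$.*

**Proof:** Up to a smooth function, $Kv$ equals $Iv(t)=\int_{-\delta}^tk_0(t-t')v(t')\,dt'$.

For (i), extend the kernel by zero to $t<t'$ and subtract its Taylor polynomial at $t=0$, up to the degrees below $\nu+1/2$. The modulus of the remainder is integrable against $|t'|^\nu$ over $\mathbb R$. By homogeneity, this integral is $O(|t|^{\nu+1/2})$.

The first part of (ii) is clear. Scaling shows that $(t\partial_t-\frac12)Iv-I(t\partial_tv)$ is analytic. Hence, for a term with exponents $i,l$, the function $(t\partial_t-\frac{i+1}2)^{l+1}Iv$ is analytic. It remains to solve this Euler equation on each side of $0$. □

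A *change of time* is a Lipschitz map $\varphi:[0,T]\to\mathbb C$ with $\varphi(0)=0$, $\varphi(T)=T$ and $\|\varphi'-1\|_\infty<\varepsilon$, where $\varepsilon$ is small. Put

$$K_\varphi v(t)=\int_0^tk(\varphi(t)-\varphi(t'))\,v(t')\varphi'(t')\,dt',\qquad K^*_\varphi v(t)=\int_t^Tk(\varphi(t')-\varphi(t))\,v(t')\varphi'(t')\,dt'.$$

For real $\varphi$ we have $K_\varphi(v\circ\varphi)=(Kv)\circ\varphi$. Since $\varphi(t)-\varphi(t')=(t-t')(1+O(\varepsilon))$, these operators depend holomorphically on $\varphi$ and satisfy the above $L_r$- and $C^{1/2}$-bounds uniformly. Moreover,

$$\|K_\varphi-K\|_{L_\infty\to L_\infty}+\|K^*_\varphi-K^*\|_{L_\infty\to L_\infty}\lesssim\|\varphi'-1\|_1^{1/4}. \tag{2.4}$$

Indeed, let $\delta=\|\varphi'-1\|_1$. The range $|t-t'|\le\delta^{1/2}$ contributes $O(\delta^{1/4})$. In the remaining range, the two values of $k$ differ by a factor $1+O(\delta^{1/2})$, and $\int k\,|\varphi'-1|\lesssim\delta^{3/4}$.

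## 3 Optimality conditions and contact points

Fix a stationary control $u_o$ satisfying (1.1). Then $u_o=\Pi(p_o)$, where $p_o=-y_o/\lambda$ is the *switching function*. A *contact point* is a time at which $|p_o|=1$. By (1.1) and $y_o(T)=0$, the contact points form a compact subset of $(0,T)$. Put $s=\operatorname{sign}p_o$ and $f_o=sp_o-1$. Near a contact point, $s$ is constant and $|u_o-s|\le|f_o|$.

**Lemma 3.1** *There are finitely many contact points $t_j$. For each of them there are $n_j\ge1$, $\kappa_j=\pm1$ and $\bar c_j>0$ such that*

$$f_o(t)=\kappa_j\bar c_j(t-t_j)^{n_j}(1+o(1))\qquad(t\to t_j).$$

**Proof:** Take a contact point as the origin.

a) *An alternative.* Suppose $f_o=O(|t|^\nu)$ with $\nu\in\frac14+\mathbb N_0$. This holds for $\nu=\frac14$. Repeated use of Lemma 2.1 in (2.1) shows that $z_o$ and $y_o$ are polynomials up to $O(|t|^{\nu+1/2})$ and $O(|t|^{\nu+1})$, respectively. Hence either $f_o$ has the asserted form, or it is *flat*, that is, $O(|t|^n)$ for all $n$. In the flat case, $z_o$ has a Taylor expansion to every order. We show that $f_o$ then vanishes near $0$.

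b) *A kernel estimate.* Let $v_i$ denote the Taylor coefficients of $v$, and put $R_nv=v-\sum_{i<n}v_it^i$. Let $k_{t'}(t)=k(t-t')$ for $t>t'$, and $k_{t'}(t)=0$ otherwise. We claim that, uniformly in $n\ge1$,

$$|R_nk_{t'}(t)|\lesssim|t/t'|^n\bigl(|t'|^{-1/2}+|t-t'|^{-1/2}\bigr),\qquad|t|,|t'|\le1. \tag{3.1}$$

This is clear for $t'>0$. Let $t'=-r<0$. We bound the first series in (2.2), after differentiation, by its largest term and the corresponding integral. This gives

$$\frac{r^i|k^{(i)}(r)|}{i!}=\sum_le^{-\pi^2l^2r}\frac{(\pi^2l^2r)^i}{i!}\lesssim r^{-1/2}(i+1)^{-1/2}.$$

For $t>0$, (3.1) follows from Lagrange's remainder, since $|k^{(n)}|$ decreases. For $t<0$, put $\rho=|t|/r$ and use

$$\sum_{i\ge n}\frac{\rho^i}{\sqrt{i+1}}\lesssim\frac{\rho^n}{\sqrt{1-\rho}}\quad(\rho<1),\qquad\sum_{i<n}\frac{\rho^i}{\sqrt{i+1}}\le\rho^n\sum_{l\ge1}\frac{\rho^{-l}}{\sqrt l}\lesssim\frac{\rho^n}{\sqrt{\rho-1}}\quad(\rho>1).$$

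The middle step for $\rho>1$ is the rearrangement inequality.

For small $\delta$, put $[v]_n=\sup_{|t|\le\delta}|R_nv(t)|/|t|^n$. Then $|v_n|\le[v]_n$, and we claim

$$[Kv]_n\lesssim\delta^{1/2}\sum_{i\le n}[v]_i\,\delta^{i-n}+\|v\|_\infty\delta^{-n}. \tag{3.2}$$

The integral over $t'<-2\delta$ is holomorphic and $O(\|v\|_\infty)$ for $|t|<3\delta/2$. It contributes the last term. For $t'>-2\delta$, split $v$ into $R_nv$ and its Taylor polynomial. Apply (3.1) to $R_nv$, which on $[-2\delta,-\delta]$ is bounded by $\|v\|_\infty+\sum_{i<n}|v_i||t'|^i$.

Finally, $\int_{-2\delta}^tk(t-t')t'^{\,i}dt'$ is holomorphic and $O(\delta^{1/2}(2\delta)^i)$ for $|t|<2\delta$. Indeed, (2.2) gives $|k(\zeta)|\lesssim|\zeta|^{-1/2}$ on the disc $|\zeta-2\delta|<2\delta$. Cauchy's estimates complete the proof of (3.2). It holds for $K^*$ by reflection.

c) *Majorants.* Fix $\bar n$, and put $|v|_\rho=\sum_{n=1}^{\bar n}[v]_n\rho^n$ for $\rho\le\delta/2$. By (3.2),

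$$|Kv|_\rho+|K^*v|_\rho\lesssim\delta^{1/2}|v|_\rho+(\rho/\delta)\|v\|_\infty.$$

The identity $R_n(vw)=\sum_{i<n}v_it^iR_{n-i}w+(R_nv)w$ shows that $[\,\cdot\,]_0+|\cdot|_\rho$ is an algebra norm. Let $Y(\rho)=|z_o|_\rho+|y_o|_\rho$. Flatness gives $|u_o|_\rho\le|y_o|_\rho/\lambda$. Expanding $b$ and $b'$ at $z_o(0)$, we find $\varepsilon_0>0$ such that, for small $\delta$,

$$Y\le\varepsilon_0\quad\Longrightarrow\quad Y\le C\delta^{1/2}Y+C\rho/\delta.$$

The constants do not depend on $\bar n,\rho,\delta$. Fix $\delta$ with $C\delta^{1/2}\le1/2$. Since $Y$ is continuous and $Y(0)=0$, we get $Y(\rho_0)\le\varepsilon_0$ for some $\rho_0>0$ independent of $\bar n$. Thus $|f_o(t)|\lesssim|t/\rho_0|^n$ uniformly in $n$, and $f_o=0$ near $0$.

d) The flat contact points form an open set by c), and a closed subset of $(0,T)$ by a). Since $p_o(T)=0$, there are none. So all contact points are isolated. □

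We call $t_j$ *even* or *odd* according to the parity of $n_j$.

Next we reduce the problem to finite dimensions. Let $E$ be the orthogonal projection of $L_2$ onto the polynomials of a sufficiently high fixed degree. The integral in (2.3) is $O(\|Kv\|_2^2)$, and $K$ is compact. Hence there is $M>0$ such that

$$J_\xi(u)=J(u)+\tfrac M2\|Eu-\xi\|_2^2,\qquad\xi\in EL_2,$$

satisfies $J_\xi''\ge\lambda/2$ on $\{\|u\|_\infty\le2\}$. Let $u_\xi$ minimize $J_\xi$ on $U^{ad}$, and put

$$\Phi(\xi)=J_\xi(u_\xi),\qquad e=M(\xi-Eu_\xi),\qquad p_\xi=(e-y_\xi)/\lambda,\qquad f=sp_\xi-1.$$

Then $u_\xi=\Pi(p_\xi)$. For $\xi_o=Eu_o$ we have $u_{\xi_o}=u_o$. As $\xi\to\xi_o$, we have $e\to0$ and $p_\xi\to p_o$ uniformly.

**Lemma 3.2** *Let $(\xi,t_*)$ be close to $(\xi_o,t_j)$, and put $F(r)=\max_{|t-t_*|\le r}|f(t)|$. For all small $r$ there is a polynomial $P_r$ of degree at most $n_j$ such that*

$$\max_{|t-t_*|\le r}|f-P_r|\lesssim r^{1/2}F(r),\qquad F(r)\gtrsim r^{n_j+1/4}, \tag{3.3}$$

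*uniformly in $\xi,t_*,r$. Moreover, $f$ has at most $n_j$ zeros near $t_j$.*

**Proof:** Write $n=n_j$ and $\mu=n+\frac14$.

a) *Approximation.* Fix a small $r_0$. For $\rho\le r_0$, let $u^\rho$ equal $s$ on $|t-t_*|<\rho$ and $u_\xi$ elsewhere. Let $y^\rho$ be its adjoint state.

Consider (2.1) with $K_\varphi,K^*_\varphi,q\circ\varphi$ in place of $K,K^*,q$. By the implicit function theorem, its solution is holomorphic in $(\varphi,K_\varphi u)$ near $(\mathrm{id},Ku_o)$. Take

$$\varphi(t)=t+\zeta\,(1-|t-t_*|/\rho)^+,\qquad|\zeta|<\varepsilon\rho.$$

For real $\zeta$, this map leaves $u^\rho$ and $u^{2\rho}$ invariant. Evaluating the solutions at $t_*$, we see that $y^\rho$ and $y^{2\rho}$ extend to bounded holomorphic functions on $|t-t_*|<\varepsilon\rho$. On this disc, and on $[0,T]$, we have $|y^\rho-y^{2\rho}|\lesssim\rho^{1/2}F(2\rho)$.

Write $y_\xi=y^{r_0}+\sum(y^\rho-y^{2\rho})$, with $\rho=r_0/2,r_0/4,\dots$. Replace $e$, $y^{r_0}$ and the summands with $\varepsilon\rho\ge2r$ by their Taylor polynomials of degree $n$, and omit the other summands. Since $F(r_0)\ge c$, the resulting polynomial satisfies

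$$\max_{|t-t_*|\le r}|f-P_r|\lesssim r^{n+1}+\sum_\rho\min(1,r/\rho)^{n+1}\rho^{1/2}F(2\rho)\lesssim r^{1/2}\tilde F(r), \tag{3.4}$$

where $\tilde F(r)=\max_{r\le\rho\le r_0}(r/\rho)^\mu F(\rho)$.

b) *Iteration.* Let $0<\delta<1$, and suppose $\tilde F(r)\le\delta^{-\mu}F(r)$. By (3.4) and equivalence of norms on polynomials,

$$F(\delta r)\ge(c\,\delta^n-C\delta^{-\mu}r^{1/2})F(r).$$

Fix $\delta$ with $c\,\delta^n\ge2\delta^\mu$. For small $r$ we obtain $F(\delta r)\ge\delta^\mu F(r)$. Hence

$$\tilde F(\delta r)\le\max(\delta^\mu\tilde F(r),F(r))\le\delta^{-\mu}F(\delta r),$$

so the hypothesis passes from $r$ to $\delta r$.

At $(\xi_o,t_j)$ we have $F(r)/r^\mu\to\infty$. Thus $\tilde F(r_1)=F(r_1)$ for some arbitrarily small $r_1$. By continuity, the iteration can start at $r_1$ for all nearby $(\xi,t_*)$. Therefore $\tilde F\lesssim F$ on $(0,r_1]$, which proves (3.3).

c) *Zeros.* Take sequences $\xi\to\xi_o$, $t_*\to t_j$ and dyadic $r\to0$. By (3.3) and $\tilde F\lesssim F$, a subsequence of $f(t_*+r\,\cdot)/F(r)$ converges locally uniformly to a nonzero polynomial of degree at most $n$. Call it a *blow-up* at scale $r$.

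Put $|P|_r=\sum_i|P^{(i)}(t_*)|r^i/i!$ and $D(r)=|P_r|_r/|P_r|_{r/2}$. From $|P|_{r/2}^2\le|P|_r|P|_{r/4}$ and (3.3) we get $D(r/2)\le(1+Cr^{1/2})D(r)$. These errors are summable over dyadic $r$.

Now let $r'=o(r)$, and compare $D(2^ir')$ with $D(2^{-i}r)$ for large fixed $i$. It follows that the degree of a blow-up at scale $r'$ is at most the order at $0$ of a blow-up at scale $r$ with the same centre.

We claim that a limit of $l$ distinct rescaled zeros of $f$ is a zero of order at least $l$ of the blow-up. This is clear for $l=1$. For $l>1$, blow up at one of these zeros, at a scale comparable to their diameter. They now have at least two limit points. By induction, the new blow-up has degree at least $l$, and the claim follows.

If $n+1$ zeros tended to $t_j$, the blow-up at the scale of their diameter would have degree at least $n+1$. This is impossible. □

## 4 Problems with prescribed arcs

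The indicator function of $\{|p_o|<1\}$ jumps exactly at the odd contact points, which we collect in a vector $\tau_o$. For $\tau$ near $\tau_o$, let $\chi_\tau$ be the step function obtained by moving these jumps to $\tau$. Write $\sigma=(\xi,\tau)$ and $\sigma_o=(\xi_o,\tau_o)$. For small $\gamma\in L_\infty$ supported near the contact points, define

$$\Psi(\sigma,\gamma)=\min\Bigl\{J_\xi(u)+\lambda\int_0^T\chi_\tau\gamma\,(su-1)\,dt:\ \|u\|_\infty\le2,\ \ u=s(1-\gamma)\text{ where }\chi_\tau=0\Bigr\}. \tag{4.1}$$

This problem is strongly convex. If the bound $2$ is inactive, its optimality system is the case $\varphi=\mathrm{id}$, $\omega=-s\gamma$ of

$$\begin{aligned}z&=K_\varphi(b(z)+u),&y&=K_\varphi^*(b'(z)y+z-q\circ\varphi),\\ \lambda p&=M(\xi\circ\varphi-E_\varphi u)-y,\qquad&u&=(1-\chi_\tau)s+\chi_\tau p+\omega.\end{aligned} \tag{4.2}$$

Here $E_\varphi u=\sum_i(e_i\circ\varphi)\int(e_i\circ\varphi)\,u\varphi'\,dt$ for an orthonormal basis $(e_i)$ of $EL_2$. A real change of time only reparametrizes the system, with the jumps moved to $\varphi(\tau)$. By convexity, real solutions with $\|u\|_\infty\le2$ are unique. The superscript $0$ refers to $\omega=0$; in particular, $a^0=1+y^0b''(z^0)$.

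**Lemma 4.1** *Let $\tau$ be real and close to $\tau_o$, and let the complex data $(\xi,\varphi,\omega)$ be close to $(\xi_o,\mathrm{id},0)$. Then (4.2) has a bounded solution which is holomorphic in $(\xi,\varphi,\omega)$. The following estimates hold uniformly.*

*(i) Replacing $(\xi,\varphi)$ by $(\tilde\xi,\mathrm{id})$ changes $a^0$ by $O(\|\xi-\tilde\xi\|_2+\|\varphi'-1\|_1^{1/4})$ in $L_\infty$.*

*(ii) If $\omega$ is supported near the contact points, then*

$$p(t)-p^0(t)=-\frac{a^0(t)}{\pi\lambda}\int_0^T\log\frac1{|t-t'|}\ \omega(t')\varphi'(t')\,dt'+O(\|\omega\|_1). \tag{4.3}$$

**Proof:** A real piecewise linear change of time reduces everything to $\tau=\tau_o$. Eliminate $p$. The linearization at $(z_o,y_o,u_o)$ has the form $I-\mathcal T$, where $\mathcal T^2$ is compact on $L_r^3$, $1\le r\le\infty$, and improves integrability.

An element of the kernel is therefore bounded. Its control component $v$ satisfies $v=\chi_\tau v$ and $J_\xi''(u_o)[v,v]=0$, so it vanishes. Thus $I-\mathcal T$ is invertible on every $L_r^3$. Apply the implicit function theorem in $L_\infty$, with $K_\varphi,K_\varphi^*,E_\varphi,q\circ\varphi,\xi\circ\varphi,\omega$ as parameters. This gives the solution, and (2.4) gives (i).

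For (ii), put $m=\|\omega\|_1$. The differences from the solution with $\omega=0$ satisfy

$$\delta z=K_\varphi(\bar b\,\delta z+\delta u),\qquad\delta y=K_\varphi^*(b'(z)\delta y+\bar a\,\delta z),\qquad\delta u=\omega-\chi_\tau(ME_\varphi\delta u+\delta y)/\lambda,$$

where $\bar b=\int_0^1b'(z^0+r\delta z)\,dr$ and $\bar a=1+y^0\int_0^1b''(z^0+r\delta z)\,dr$. This system is a small perturbation of $I-\mathcal T$ on $L_1^3$. Hence the differences are $O(m)$ in $L_1$. The smoothing properties give, in turn,

$$\|\delta z\|_{3/2}+\|\delta y\|_{3/2}\lesssim m,\qquad\|\delta y\|_4+\|\delta z-K_\varphi\omega\|_4\lesssim m,\qquad\|\delta y-K_\varphi^*(\bar aK_\varphi\omega)\|_\infty\lesssim m.$$

Since $\bar a$ is bounded in $C^{1/2}$, the operator $K_\varphi^*\bar aK_\varphi-\bar aK_\varphi^*K_\varphi$ has a bounded kernel.

A primitive of $k_0(\zeta-\zeta_1)k_0(\zeta-\zeta_2)$ is $\frac2\pi\log(\sqrt{\zeta-\zeta_1}+\sqrt{\zeta-\zeta_2})$. So, for $t'$ away from $T$, the kernel of $K_\varphi^*K_\varphi$ with respect to $\varphi'dt'$ is $\frac1\pi\log\frac1{|t-t'|}+O(1)$. This proves (4.3) with $\bar a$ in place of $a^0$.

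Finally, $\|K_\varphi\omega\|_\infty\lesssim m^{1/2}$, whence $\|\bar a-a^0\|_\infty\lesssim\|\delta z\|_\infty\lesssim m^{1/2}$. The integral in (4.3) is $O(m\log\frac1m)$, so $\bar a$ may be replaced by $a^0$. □

For $\varphi=\mathrm{id}$ we write $f^0(\sigma,t)=sp^0(t)-1$.

**Lemma 4.2** *The function $\Psi(\sigma,0)$ is analytic near $\sigma_o$.*

*(i) If $t_j$ is even, then $P_j(\sigma,t):=f^0(\sigma,t)$ is analytic near $(\sigma_o,t_j)$.*

*(ii) If $t_j$ is odd, then $a_j(\sigma):=a^0(\tau_j)$ is analytic, and there are analytic functions $c_{jk}(\sigma)$, $0\le k\le n_j$, with $c_{jn_j}(\sigma_o)\ne0$ and the following property. Put*

$$P_j(\sigma,t)=\sum_kc_{jk}(t-\tau_j)^k,\qquad Q_j(\sigma,\zeta)=\kappa_j\sum_k\frac{c_{jk}\,\zeta^{k+1}}{k+1},\qquad W_j(\sigma,r)=\sum_k|c_{jk}|\,r^{k+1}.$$

*Then $G_j(\sigma,\zeta)=(f^0-P_j)(\sigma,\tau_j+\zeta)$ extends holomorphically to $\sigma$ near $\sigma_o$ and $0<|\zeta|<\varepsilon$, $|\arg(\pm\zeta)|<\varepsilon$. There,*

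$$G_j(\sigma,\zeta)=\frac{a_j(\sigma)}{\pi\lambda}\,Q_j(\sigma,\zeta)\log\frac1{|\zeta|}+O\bigl(W_j(\sigma,|\zeta|)\bigr). \tag{4.4}$$

**Proof:** a) *Analyticity.* Apply Lemma 4.1 with jumps $\tau_o$ and a piecewise linear $\varphi$ which equals $\tau_j+r(t-t_j)$ near each $t_j$. Here $r$ is near $1$, and for even $t_j$ the number $\tau_j$ is an additional parameter. The solution is holomorphic in all these parameters. This proves the analyticity of $\Psi(\cdot,0)$ and $a_j$, as well as (i).

For odd $t_j$ and real parameters, the value of $sp^0-1$ at $t_j+t$ is $f^0(\sigma,\tau_j+rt)$. Taking $r$ complex gives the extension to the sectors.

b) *Expansion.* Take an odd $t_j$ as the origin. Near $0$, we have $u=s(1+\chi f^0)$, where $\chi$ is the indicator of $\{\kappa_jt<0\}$. Moreover, $K_\varphi v-r^{1/2}Kv$ is smooth there.

Repeated use of Lemma 2.1 shows that $z,y,f^0$ have expansions in terms of all orders $i/2$, uniformly in the parameters. The coefficients are holomorphic, being successive uniform limits of holomorphic functions. For real $r$, uniqueness of the expansion shows that it arises from the one for $r=1$ by substituting $rt$. The same then holds for complex $r$. Hence the expansion for $r=1$ is valid in the sectors, and it suffices to determine its coefficients.

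c) *Coefficients.* For an expansion $v$, let $\operatorname{reg}v$ be the power series formed by the coefficients of $t^k$ on the side $t>0$. Put $\operatorname{sing}v=v-\operatorname{reg}v$, and define $c_{jk}$ by $\operatorname{reg}f^0=\sum_kc_{jk}t^k$.

Write $v\in\mathcal O_\nu$ if every coefficient of order $i/2$ is bounded by $C_i\sum_{k\le i/2-\nu}|c_{jk}|$, uniformly in $\sigma$. These classes are preserved by $\operatorname{sing}$ and by multiplication with expansions. By Lemma 2.1,

$$\operatorname{sing}v\in\mathcal O_\nu\quad\Longrightarrow\quad\operatorname{sing}Kv,\ \operatorname{sing}K^*v\in\mathcal O_{\nu+1/2},$$

and this holds order by order. Also, $b(z)-b(\operatorname{reg}z)$ and $b'(z)-b'(\operatorname{reg}z)$ are multiples of $\operatorname{sing}z$. As $z$ and $y$ are continuous, induction on the order gives

$$f^0\in\mathcal O_0,\qquad\operatorname{sing}z\in\mathcal O_{1/2},\qquad\operatorname{sing}f^0=-\tfrac s\lambda\operatorname{sing}y\in\mathcal O_1.$$

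Insert this into the equations once more. Modulo $\mathcal O_1$, we obtain $\operatorname{sing}z\equiv\operatorname{sing}K(s\chi\operatorname{reg}f^0)$ and $\operatorname{sing}(b'(z)y+z)\equiv a_j\operatorname{sing}z$. Hence

$$\operatorname{sing}f^0\equiv-\tfrac{a_j}\lambda\operatorname{sing}K^*K(\chi\operatorname{reg}f^0)\pmod{\mathcal O_{3/2}}.$$

Here $k$ may be replaced by $k_0$. The kernel of $K^*K$ is then $\frac1\pi\log\frac1{|t-t'|}$ plus an analytic function. Integration by parts gives

$$\operatorname{sing}K^*K(\chi t^k)=-\frac{\kappa_j\,t^{k+1}}{\pi(k+1)}\log\frac1{|t|}.$$

Truncate the expansion after order $n_j+1$. The terms in $\mathcal O_{3/2}$ are $O(W_j)$. By Lemma 3.1, $c_{jn_j}(\sigma_o)\ne0$, so $|t|^{n_j+1}\lesssim W_j$. This proves (4.4). □

## 5 The cost of small arcs

Let $\xi$ run through a sequence tending to $\xi_o$. We suppress its index and pass to subsequences freely. The symbols $\lesssim$, $O$, $o$ refer to this sequence. Whenever we compare two positive sequences, we assume that their quotient converges in $[0,\infty]$.

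At an odd contact point, choose $\tau_j$ to minimize $\kappa_j\int_{t_j}^tf\,dt'$ over a small fixed neighbourhood of $t_j$. Then $f(\tau_j)=0$, $\tau_j\to t_j$, and

$$\kappa_j\int_{\tau_j}^tf\,dt'\ge0\qquad\text{for }t\text{ near }t_j. \tag{5.1}$$

A *small arc* is an interval $I_l=(t^l,t^l+h_l)$ between consecutive zeros of $f$ near a contact point on which $(2\chi_\tau-1)f>0$. These are the intervals on which $\chi_\tau$ prescribes the wrong type of arc for $u_\xi$. Let $\chi_l$ be the value of $\chi_\tau$ on $I_l$. In formulas for $I_l$, the index $j$ refers to its contact point.

Put $\gamma=|f|$ on the small arcs and $\gamma=0$ elsewhere. Then

$$u_\xi=(1-\chi_\tau)s+\chi_\tau p_\xi-s\gamma.$$

Hence $u_\xi$ solves (4.1), and $\Psi(\sigma,\gamma)=\Phi(\xi)$.

Let $m_l=\int_{I_l}\gamma\,dt$ and $m=\sum m_l$. For $0<r<1$ write

$$\gamma(t^l+h_lr)=g_l(r)+\delta_l(r),$$

where $g_l$ is the $L_2(0,1)$-projection onto the polynomials of degree at most $n_j+1$. Lemma 3.2 gives

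$$\|g_l\|_\infty\lesssim m_l/h_l,\qquad\|\delta_l\|_\infty\lesssim h_l^{-1/2}m_l,\qquad h_l^{n_j+5/4}\lesssim m_l\le h_l. \tag{5.2}$$

By the same lemma, we may assume that the number of zeros near each $t_j$ is fixed. We may also fix the positions of $\tau_j$ and of the small arcs among these zeros.

Let the vector $X$ consist of $\xi$, these zeros, and the coefficients of all $g_l$. It converges to some $X_o$. Near $X_o$ we define the analytic functions

$$A=\Psi(\sigma,0)-\Phi(\xi_o)+\lambda\sum_lh_l\int_0^1\bigl[g_l\,P_j(\sigma,t^l+h_lr)-(\chi_l-\tfrac12)g_l^2\bigr]dr$$

and, for arcs at odd contact points,

$$V_l=\frac{a_j(\sigma)}\pi\,h_l\int_0^1g_l\,Q_j(\sigma,t^l+h_lr-\tau_j)\,dr.$$

Note that $A(X_o)=0$. For an arc at an odd contact point, let $d_l$ be the distance from $\tau_j$ to the farther end of $I_l$, and put

$$\Lambda_l=m_lW_j(\sigma,d_l),\qquad L_l=\log(1/d_l).$$

We also put $\Lambda_0=m^2$ and $L_0=\log(1/m)$.

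We use resolution of singularities in the following form [5, Section 4]. *Given finitely many real analytic functions near $X_o$, there is a proper analytic map from a manifold onto a neighbourhood of $X_o$ with this property: in suitable coordinates around each point of the manifold, every function is zero or a monomial times a nonvanishing analytic function, and the monomials are totally ordered by divisibility.*

Apply this to $A$, $V_l$, $m_l$, $m$, $m^2$, $c_{jk}$, $m_lc_{jk}d_l^{k+1}$, the coefficients of the $g_l$, and the differences of the zeros. Lift the sequence and centre the coordinates at a limit point. Discard the coordinates which vanish along the sequence, and change signs if necessary. We obtain an analytic map $X(x)$ and a sequence $x\to0$ with positive coordinates.

Each $\Lambda_l$ is a sum of positive terms with ordered monomials. Thus, up to nonvanishing analytic factors, $A=x^\alpha$ and $\Lambda_l=x^{\beta_l}$, and these exponents are totally ordered. If $A\equiv0$, put $\alpha=0$.

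Fix an index $i$, and replace $x_i$ by $x_ie^w$, where $w$ lies in a small complex disc independent of the sequence. A listed function with exponent $n$ in $x_i$ is multiplied by $e^{nw}(1+O(x_i|w|))$.

Let $\varphi_w$ be the piecewise linear map which fixes $0$ and $T$ and carries the zeros to their new values. Then

$$\|\varphi_w'-1\|_\infty\lesssim|w|,\qquad\|\varphi_w'-1\|_1+|X(w)-X(0)|\lesssim x_i. \tag{5.3}$$

Define $\gamma^w$ on the original arcs by $\gamma^w(t^l+h_lr)=g_l(w;r)+\delta_l(r)$. Then $|\gamma^w|\lesssim m_l/h_l$ on $I_l$, and $\int_{I_l}\gamma^w\varphi_w'\,dt=m_l(w)$. For real $w$ put

$$\gamma_w=\gamma^w\circ\varphi_w^{-1},\qquad\Delta(w)=\Psi(\sigma(w),\gamma_w)-\Phi(\xi_o).$$

Quantities written without $w$ are taken at $w=0$. In particular, $\Delta=\Phi(\xi)-\Phi(\xi_o)$.

**Lemma 5.1** *It holds $\Delta'(0)=(e\,;\xi'(0))=O(x_i\|e\|_2)$.*

**Proof:** Fix one member of the sequence, and let $w\to0$ be real. Write $u=u_\xi$, $p=p_\xi$ and $\chi_w=\chi_{\tau(w)}$. The defect of $u$ in the perturbed system is

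$$v=u-(1-\chi_w)s-\chi_wp+s\gamma_w=s\bigl[(\chi_\tau-\chi_w)f+\gamma_w-\gamma\bigr].$$

Since $f(\tau_j)=0$ and $\gamma\in C^{3/4}$, we have $\|v\|_2^2=o(w)$.

The control $\hat u=u-(1-\chi_w)v$ is feasible in the perturbed problem (4.1). On $\{\chi_w=1\}$, the gradient of its objective at $\hat u$ is $O(\|v\|_2+|w|)$. By strong convexity, the value at $\hat u$ differs from the minimum by $o(w)$. Expanding this value at $u$, we find

$$\Psi(\sigma(w),\gamma_w)=J_{\xi(w)}(u)+\lambda\int_0^T\gamma_w\bigl[(1-\chi_w)f^+-\chi_wf^-\bigr]dt+o(w).$$

The integrand vanishes outside the sets $\varphi_w(I_l)\setminus I_l$. These have measure $O(w)$, and $f=o(1)$ on them. So the integral is $o(w)$, and differentiation of $J_{\xi(w)}(u)$ gives the assertion. □

Let $f^{\gamma}=sp-1$ belong to the solution of (4.1). Its optimality system gives

$$\frac d{dr}\Psi(\sigma,r\gamma)=\lambda\int_0^T\gamma\,\bigl(f^{r\gamma}-(2\chi_\tau-1)r\gamma\bigr)dt.$$

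Integrating over $0\le r\le1$, we obtain

$$\Delta(w)=A(w)+D(w)+S(w)+\sum_lC_l(w). \tag{5.4}$$

The sum runs over the arcs at odd contact points. With all data taken at $w$, the terms are

$$D=\lambda\sum_lh_l\int_0^1\bigl[\delta_l\,P_j(\sigma,t^l+h_lr)-(\chi_l-\tfrac12)\delta_l^2\bigr]dr,$$

$$S=\lambda\int_0^1\!\!\int_0^T\gamma_w\,(f^{r\gamma_w}-f^0)\,dt\,dr,\qquad C_l=\lambda\int_{\varphi_w(I_l)}\gamma_w\,G_j(\sigma,t-\tau_j)\,dt.$$

After the substitution $t\mapsto\varphi_w(t)$, Lemmas 4.1 and 4.2 show that all these terms extend holomorphically to the disc.

Call an arc at an odd contact point *far* if $W_j(\sigma,d_l)/m\to\infty$, and *near* otherwise. Put

$$B_l=C_l\ \text{ for far arcs},\qquad B_0=D+S+\sum_{\text{near}}C_l.$$

Let $\mathcal F$ consist of $0$ and the indices of the far arcs. Then $\Delta=A+\sum_{\mathcal F}B_l$. For $l\in\mathcal F$ we have

$$L_l\to\infty,\qquad L_l\lesssim L_0,\qquad\Lambda_l\lesssim e^{-L_l}. \tag{5.5}$$

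Finally, put $H=\|e\|_2+|A|+\sum_{\mathcal F}|B_l|$. Given a sequence $\ell\to\infty$, call the coordinate $x_i$ *$\ell$-small* if $\log(1/x_i)\gtrsim\ell$.

**Lemma 5.2** *(i) For $l\in\mathcal F$, $B_l$ is positive and $B_l\asymp\Lambda_lL_l$.*

*(ii) If $\ell\lesssim L_0$ and $x_i$ is $\ell$-small, then*

$$\Bigl|\alpha_iA+\sum_{l\in\mathcal F}\beta_{li}B_l\Bigr|\lesssim e^{-c\ell}H+\sum_{l\in\mathcal F:\ L_l\gtrsim\ell}\Lambda_l. \tag{5.6}$$

If there are no small arcs, we take $\mathcal F=\emptyset$. Then (5.6) holds for every $\ell$ by Lemma 5.1.

**Proof:** a) *The term $D$.* As a function of $r$, $P_j(\sigma,t^l+h_lr)$ is a polynomial of degree at most $n_j+1$ up to $O(h_l^{n_j+2})$. Since $\delta_l$ is orthogonal to these polynomials, (5.2) gives $D(w)=O(m^2)$.

b) *The term $S$.* Let $d_{ll'}$ be the diameter of $I_l\cup I_{l'}$. The mean of $\log(d_{ll'}/|t-t'|)$ over $I_l\times I_{l'}$ is bounded. Since $d_{ll'}\ge m_l$,

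$$m_lm_{l'}\log(1/d_{ll'})\lesssim m\,m_l\log(1/m_l)\lesssim m^2L_0. \tag{5.7}$$

By Lemma 4.1(i), (5.3) and Hölder continuity, the weight in (4.3) equals $a^0(t^l)+O(x_i^{1/4}+m^c)$ on $I_l$. Therefore

$$S(w)=\frac1{2\pi}\sum_{l,l'}a^0(t^l)\,m_l(w)\,m_{l'}(w)\log\frac1{d_{ll'}}+O(m^2+x_i^{1/4}m^2L_0).$$

The sum runs over pairs of arcs at the same contact point.

We have $a^0(t^l)\to1+y_o(t_j)b''(z_o(t_j))$. This limit is positive by (A), because $|y_o(t_j)|=\lambda$. For the arc of largest mass, (5.2) gives $\log(1/h_l)\gtrsim L_0$. Hence $S\asymp m^2L_0$.

If $m_l$ and $m$ have different exponents in $x_i$, then $m_l\lesssim x_im$. By (5.7), the summands containing $m_l$ are then $O(x_i^{1/2}m^2L_0)$. Thus

$$S(w)=e^{\beta_{0i}w}S+O(m^2+x_i^{1/4}m^2L_0). \tag{5.8}$$

c) *The terms $C_l$.* For $|\zeta|\lesssim d_l$ we have $|Q_j(\sigma,\zeta)\log(d_l/|\zeta|)|\lesssim W_j(\sigma,d_l)$. Moreover, $|c_{jk}(w)|\lesssim|c_{jk}|$. So (4.4) yields

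$$C_l(w)=L_lV_l(w)+O(\Lambda_l). \tag{5.9}$$

Since $|V_l|\lesssim\Lambda_l$, the monomial $x^{\beta_l}$ divides $V_l$. Hence

$$C_l(w)=e^{\beta_{li}w}C_l+O(\Lambda_l+x_i\Lambda_lL_l). \tag{5.10}$$

For a near arc we have $\Lambda_l\lesssim m^2$. If also $\beta_{li}\ne\beta_{0i}$, then $\Lambda_l\lesssim x_im^2$, and therefore $\Lambda_lL_l\lesssim\Lambda_l\log(1/\Lambda_l)\lesssim x_i^{1/2}m^2L_0$. Thus (5.8) remains true with $B_0$ in place of $S$.

We need a better estimate for a far arc with $L_l=o(\ell)$, in the situation of (ii). Then $x_i+h_l\lesssim e^{-c\ell}$, whereas $d_l=e^{-o(\ell)}$. By Cauchy's estimates, $G_j$ varies by $O((x_i+h_l)/d_l)$ over the arc and the disc.

Moreover, $\Lambda_l/m_l\gtrsim d_l^{n_j+1}=e^{-o(\ell)}$. So $m_l$ and $\Lambda_l$ have the same exponent in $x_i$, and

$$C_l(w)=e^{\beta_{li}w}C_l+O(e^{-c\ell}\Lambda_l). \tag{5.11}$$

d) *Signs.* Put $\tilde Q(t)=\kappa_j\int_{\tau_j}^{\tau_j+t}f\,dt'$. By (4.3) and (4.4),

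$$|\tilde Q(t)-Q_j(\sigma,t)|\lesssim d_lL_l\,\bigl(m+W_j(\sigma,d_l)\bigr)\qquad\text{for }|t|\le d_l. \tag{5.12}$$

By (5.1), $\tilde Q\ge0$. For a near arc this gives $Q_j\ge-o(m)$. Since $m_lL_l\lesssim mL_0$, (5.9) yields $-o(m^2L_0)\le C_l\lesssim m^2L_0$. Together with a) and b), this proves $B_0\asymp m^2L_0$.

Now let the arc be far. As $t$ moves away from $0$, $\tilde Q$ decreases only on small arcs. Hence $0\le\tilde Q(t')\le\tilde Q(t)+m$ for $t'$ between $0$ and $t$. The maximum of $|Q_j|$ between $0$ and $t$ is at least $cW_j(\sigma,|t|)$. Thus (5.12) gives

$$Q_j(\sigma,t)\ge cW_j(\sigma,|t|)-o(W_j(\sigma,d_l)),\qquad|t|\le d_l.$$

Since $\gamma\lesssim m_l/h_l$, at least half of the mass $m_l$ lies at distance at least $cd_l$ from $\tau_j$. Hence $V_l\asymp\Lambda_l$, and (5.9) completes the proof of (i).

e) Apply Cauchy's estimate at $w=0$ to (5.8) for $B_0$, and to (5.10) or (5.11) for the far arcs. Since $A'(0)=\alpha_iA+O(x_i|A|)$, Lemma 5.1 gives (5.6). □

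## 6 The gradient inequality

For large $L$ define

$$\psi_0(L)=L^2,\qquad\psi_{k+1}(L)=L\,\psi_k(\log L).$$

These functions increase with $L$, decrease with $k$, and satisfy $\psi_k(2L)\lesssim\psi_k(L)$. Put $N=1+\sum_jn_j$. Then $\mathcal F$ has at most $N$ elements. For small $r>0$ let $\eta(r)=r/\psi_N(\log\frac1r)$, and let $\eta(0)=0$.

**Lemma 6.1** *Along a subsequence, $H\lesssim\|e\|_2$ and $|\Phi(\xi)-\Phi(\xi_o)|\lesssim\eta(\|e\|_2)$.*

**Proof:** We may assume $H>0$. We have $H\to0$. Put $L=\log(1/H)$. If there are small arcs, then $H\gtrsim m^2$, so $L\lesssim L_0$. We call $A$ and the $B_l$, $l\in\mathcal F$, the *summands* of $\Delta$.

a) We first show

$$|\Delta|\lesssim H/L^2+\sum_{l\in\mathcal F:\ L_l\gtrsim L}\Lambda_l\ \lesssim\ H/L. \tag{6.1}$$

Consider the summands which are not $O(H/L^2)$. If there are none, the first inequality is clear. Otherwise, by Lemma 5.2(i) and (5.5), their monomials have size $e^{-L+O(\log L)}$.

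Each of these monomials therefore contains an $L$-small coordinate. Because they are ordered by divisibility, a quotient of two of them contains none. So some $L$-small $x_i$ has the same positive exponent in all of them. Now (5.6), with $\ell=L$, gives the first inequality. The second follows from $\Lambda_lL_l\lesssim H$.

b) Divide $\mathcal F$ into classes according to the relation $\log L_l\asymp\log L_{l'}$. Number the classes $1,2,\dots$ in order of increasing growth. We prove by induction on $k$ that

$$B_l\lesssim H/\psi_{k-1}(\log L_l),\quad\text{that is,}\quad\Lambda_l\lesssim H/\psi_k(L_l),\qquad\text{for }l\text{ in class }k. \tag{6.2}$$

Fix $l$ in class $k$, and put $\ell=\log L_l$ and $H_*=H/\psi_{k-1}(\ell)$.

Let $L_{l'}\gtrsim\ell$. If the class of $l'$ is below $k$, then $\Lambda_{l'}\lesssim H_*$ by the induction hypothesis. Otherwise $\Lambda_{l'}\lesssim H/L_{l'}\lesssim e^{-c\ell}H$. Hence (5.6) becomes

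$$\alpha_iA+\sum_{l'}\beta_{l'i}B_{l'}=O(H_*)\qquad\text{for all }\ell\text{-small }x_i. \tag{6.3}$$

Call a summand *large* if it is not $O(H_*)$. Suppose that $B_l$ is large. Then $H/\ell^2\lesssim B_l\lesssim L_le^{-L_l}$, so $L_l\lesssim L$. By (6.1), $\Delta=O(H_*)$. Since all $B_{l'}$ are positive, $A$ is large too. Subtracting $\alpha_i\Delta$ from (6.3), we get

$$\sum_{B_{l'}\text{ large}}(\beta_{l'i}-\alpha_i)\,B_{l'}=O(H_*)\qquad\text{for all }\ell\text{-small }x_i. \tag{6.4}$$

Every large summand has size $He^{o(\ell)}$. Thus, for large $B_{l'}$,

$$x^{\beta_{l'}-\alpha}=e^{o(\ell)}/L_{l'}.$$

Since the exponents are totally ordered, this implies $\beta_{l'i}\ge\alpha_i$ for every $\ell$-small $x_i$. For $l'=l$ the right hand side is $e^{-\ell+o(\ell)}$, so $\beta_{li}>\alpha_i$ for at least one such $i$.

For this $i$, all terms in (6.4) are nonnegative, and we conclude that $B_l=O(H_*)$. This contradiction proves (6.2).

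c) By (6.2), $B_l=o(H)$ for all $l\in\mathcal F$. By (6.1), also $A=o(H)$. Hence $H\asymp\|e\|_2$. Inserting (6.2) into (6.1) gives $|\Delta|\lesssim H/\psi_N(L)$. □

**Theorem 6.2** *(Gradient inequality) Assume (A), and let $u_o$ be a stationary control with $|y_o(0)|\ne\lambda$. Put $\vartheta(r)=1/\log_{N+1}(1/r)$, where $N-1$ is the sum of the orders of the contact points of $u_o$. Then there are $c>0$ and an $L_2$-neighbourhood of $u_o$ such that*

$$\vartheta'\bigl(|J(u)-J(u_o)|\bigr)\operatorname{res}(u)\ge c \tag{6.5}$$

*for all $u\in U^{ad}$ in this neighbourhood with $J(u)\ne J(u_o)$.*

Since $1/\vartheta'(r)=r\,\psi_N(\log\frac1r)$, this is inequality (1.2).

**Proof:** Lemma 6.1 applies to every sequence $\xi\to\xi_o$. Arguing by contradiction, we obtain one constant $C$ such that $|\Phi(\xi)-\Phi(\xi_o)|\le C\eta(\|e\|_2)$ for all $\xi$ near $\xi_o$.

Given $u$, take $\xi=Eu$. Then $J_\xi(u)=J(u)$ and $J_\xi'(u)=J'(u)$. Strong convexity of $J_\xi$ yields

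$$\|e\|_2\le M\|u-u_\xi\|_2\le\frac{2M}\lambda\operatorname{res}(u),\qquad0\le J(u)-\Phi(\xi)\le\frac1\lambda\operatorname{res}(u)^2.$$

Let $r=|J(u)-J(u_o)|$, which is small. If $\operatorname{res}(u)\ge r^{1/2}$, then (6.5) is obvious. Otherwise, the estimates above give

$$r\lesssim\eta(\operatorname{res}(u))\lesssim\operatorname{res}(u)\big/\psi_N(\log\tfrac1r).\qquad\square$$

**Corollary 6.3** *Under the assumptions of Theorem 6.2, all stationary controls close to $u_o$ in $L_2$ have the same cost as $u_o$. Apart from isolated contact points, they also have the same succession of active and inactive arcs. If $u_o$ is a strict local minimizer in $L_2$, then it is an isolated stationary control.*

**Proof:** The first and last assertions follow from (6.5). A stationary control $u$ equals $u_\xi$ for $\xi=Eu$, and then $e=0$. If a sequence of such controls with small arcs tended to $u_o$, Lemmas 5.2 and 6.1 would give $0<B_0\le H\lesssim\|e\|_2=0$. □

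## 7 Convergence of the SQP method

We use the quadratic subproblem of [16]. State and adjoint state are recomputed from the control, as in [7]. The Hessian is shifted whenever the full step fails a descent test.

**(SQP)** *Choose $u_1\in U^{ad}$. Having $u_k$, try $\mu=0,1,2,4,\dots$ in turn. Compute any stationary point $d$ of*

$$\text{minimize}\quad(J'(u_k);d)+\tfrac12J''(u_k)[d,d]+\tfrac\mu2\|d\|_2^2\quad\text{subject to}\quad u_k+d\in U^{ad}.$$

*Let $(\mu_k,d_k)$ be the first pair satisfying*

$$J(u_k+d)\le J(u_k)-\tfrac\mu4\|d\|_2^2-\|d\|_2^3, \tag{7.1}$$

*and put $u_{k+1}=u_k+d_k$.*

**Theorem 7.1** *Assume (A). The method is well defined for every $u_1\in U^{ad}$. Suppose that the adjoint states $y_k$ of the iterates do not satisfy $|y_k(0)|\to\lambda$. Then*

$$\sum_k\|u_{k+1}-u_k\|_2<\infty,$$

*and $u_k$ converges in $L_\infty$ to a stationary control $u_o$. If, in addition, $J''(u_o)$ is coercive on $L_2$, then $\mu_k=0$ for large $k$, and the convergence is quadratic in $L_2$.*

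**Proof:** a) *Descent.* The subproblem has a solution, since its Hessian is $\lambda+\mu$ plus a compact operator. Its variational inequality and the Lipschitz continuity of $J''$ give

$$J(u_k+d)-J(u_k)\le-\mu\|d\|_2^2-\tfrac12J''(u_k)[d,d]+C\|d\|_2^3,\qquad\operatorname{res}(u_k+d)\le\mu\|d\|_2+C\|d\|_2^2. \tag{7.2}$$

Since $\|d\|_2\le2\sqrt T$, (7.1) holds for all large $\mu$. Hence $\mu_k\le\bar\mu$ for some constant $\bar\mu$. Moreover, $d_k\to0$, $\operatorname{res}(u_k)\to0$, and

$$J(u_k)-J(u_{k+1})\ge c\,\|d_k\|_2\operatorname{res}(u_{k+1}). \tag{7.3}$$

We have $\|u_k-\Pi(-y_k/\lambda)\|_2\le\operatorname{res}(u_k)/\lambda$, and the $y_k$ are bounded in $C^{1/2}$. Thus $(u_k)$ is relatively compact in $L_2$, and its accumulation points are stationary. By assumption, one of them, $u_o$, satisfies (1.1).

b) *Finite length.* We follow the argument of [1], [4]. The numbers $\Delta_k=J(u_k)-J(u_o)$ decrease to $0$. If $\Delta_{k+1}\le\Delta_k/2$, then (7.1) gives

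$$\|d_k\|_2\le\Delta_k^{1/3}\lesssim\Delta_k^{1/3}-\Delta_{k+1}^{1/3}.$$

If $\Delta_{k+1}>\Delta_k/2$ and $u_{k+1}$ lies in the neighbourhood of Theorem 6.2, then (7.3) and (6.5) give

$$\|d_k\|_2\lesssim\vartheta'(\Delta_{k+1})(\Delta_k-\Delta_{k+1})\lesssim\vartheta(\Delta_k)-\vartheta(\Delta_{k+1}).$$

Start at a large index $k_0$ with $u_{k_0}$ close to $u_o$. As long as the iterates remain in the neighbourhood, their path has length $O(\Delta_{k_0}^{1/3}+\vartheta(\Delta_{k_0}))$. Since $d_k\to0$, they never leave it. Hence $\sum\|d_k\|_2<\infty$, and $u_k\to u_o$ in $L_2$.

c) *Uniform convergence.* The function $\tilde y_k=y_k+(J''(u_k)-\lambda)d_k$ tends to $y_o$ uniformly. We have

$$u_{k+1}=\Pi\Bigl(\frac{\mu_ku_k-\tilde y_k}{\lambda+\mu_k}\Bigr),\qquad u_o=\Pi\Bigl(\frac{\mu_ku_o-y_o}{\lambda+\mu_k}\Bigr).$$

Therefore $\|u_{k+1}-u_o\|_\infty\le\frac{\bar\mu}{\lambda+\bar\mu}\|u_k-u_o\|_\infty+o(1)$, which gives convergence in $L_\infty$.

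d) *The coercive case.* Now $J''\ge c$ near $u_o$. For large $k$, the trial step with $\mu=0$ satisfies $\|d\|_2\lesssim\operatorname{res}(u_k)\to0$, and it is accepted by (7.2). Strong convexity then gives

$$\|u_{k+1}-u_o\|_2\lesssim\operatorname{res}(u_{k+1})\lesssim\|d_k\|_2^2\le\bigl(\|u_k-u_o\|_2+\|u_{k+1}-u_o\|_2\bigr)^2.$$

This is quadratic convergence. □

The exception in Theorem 7.1 can be excluded by a condition on the target.

**Corollary 7.2** *There is a constant $c_0$, depending only on $T$ and the bounds for $b$ and $b'$, with the following property. Assume (A) and*

$$\Bigl|\int_0^Tk(t)q(t)\,dt\Bigr|>\lambda+c_0(1+\|q\|_1).$$

*Then $J$ takes only finitely many values on the stationary controls, and (SQP) converges uniformly to a stationary control from every admissible starting point.*

**Proof:** For $u\in U^{ad}$, let $v\in L_1$ solve $v=k+K(b'(z)v)$. Since $Kk$ is bounded, $v-k$ is bounded uniformly in $u$. From (2.1) we get $y(0)=\int_0^Tv\,(z-q)\,dt$. Hence

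$$\Bigl|y(0)+\int_0^Tkq\,dt\Bigr|\le c_0(1+\|q\|_1).$$

So $|y(0)|-\lambda$ has a positive lower bound on $U^{ad}$, and Theorem 7.1 applies to every starting point. The stationary controls form a compact subset of $L_2$. By Corollary 6.3, $J$ is locally constant on this set. □

The proof of Lemma 6.1 depends on all $B_l$ having the same sign. This is the only purpose of the condition $\lambda|b''|<1$. At a contact at $t=0$, the initial jump of the heat flux produces a further logarithmic term, whose sign need not agree with the others. That case remains open.

## References

[1] Absil, P.-A., Mahony, R., and B. Andrews: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16 (2005), 531–547.

[2] Alt, W.: The Lagrange–Newton method for infinite-dimensional optimization problems. Numer. Funct. Anal. Optim. 11 (1990), 201–224.

[3] Angenent, S.B.: Nonlinear analytic semiflows. Proc. Roy. Soc. Edinburgh Sect. A 115 (1990), 91–107.

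[4] Attouch, H., Bolte, J., and B.F. Svaiter: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. 137 (2013), 91–129.

[5] Bierstone, E. and P.D. Milman: Semianalytic and subanalytic sets. Publ. Math. IHÉS 67 (1988), 5–42.

[6] Brunovský, P.: Regular synthesis for the linear-quadratic optimal control problem with linear control constraints. J. Differential Equations 38 (1980), 344–360.

[7] Casas, E. and M. Mateos: Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750, 2025.

[8] Colombo, M., Spolaor, L., and B. Velichkov: On the asymptotic behavior of the solutions to parabolic variational inequalities. J. Reine Angew. Math. 768 (2020), 149–182.

[9] Hoppe, F. and I. Neitzel: Convergence of the SQP method for quasilinear parabolic optimal control problems. Optim. Eng. 22 (2021), 2039–2085.

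[10] Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48 (1998), 769–783.

[11] Łojasiewicz, S.: Une propriété topologique des sous-ensembles analytiques réels. In: Les Équations aux Dérivées Partielles, CNRS, Paris 1963, 87–89.

[12] Rupp, F.: On the Łojasiewicz–Simon gradient inequality on submanifolds. J. Funct. Anal. 279 (2020), 108708.

[13] Sawyer, E.T.: Unique continuation for Schrödinger operators in dimension three or less. Ann. Inst. Fourier 34 (1984), 189–200.

[14] Simon, L.: Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. Ann. of Math. 118 (1983), 525–571.

[15] Sussmann, H.J.: Bounds on the number of switchings for trajectories of piecewise analytic vector fields. J. Differential Equations 43 (1982), 399–418.

[16] Tröltzsch, F.: An SQP method for the optimal control of a nonlinear heat equation. Control Cybernet. 23 (1994), 267–288.
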